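# Bounding Swing and Storage Options with Spread Option Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the upper bounds that approximate linear programming (ALP) places on energy swing and storage options in multifactor lognormal term structure models when each basis function depends on few futures prices. For swing options with nonnegative, convex, and Lipschitz rewards, spread option prices give a bound that is at most a constant multiple of the option value computed with all volatilities scaled by a universal constant. The multiple depends on the largest variance of a log spot price, but not on the number of dates, rights, or factors. The scaling cannot be dropped in general, and polynomials of fixed degree together with all calls and puts admit no such guarantee. For storage options with a withdrawal cost, no fixed number of futures prices per basis function admits one. The positive result rests on an extension of Talagrand's comparison theorem from the maximum to sums of the largest coordinates.

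## 1 Introduction

Swing and storage options give their holder repeated opportunities to trade energy. In a term structure model their value depends on an entire forward curve, so exact dynamic programming is usually out of reach. Approximate linear programming (ALP; Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) replaces the value function with a linear combination of basis functions and returns an upper bound on the option value.

Nadarajah et al. (2012) identify three classes of basis functions whose conditional expectations are essentially available in closed form: polynomials of futures prices, call and put prices, and spread option prices. Their experiments use the first two classes for swing options, and the first and third for storage options. Each such function depends on only a few futures prices, which we call its *legs*. We ask whether a fixed number of legs can keep the ALP bound accurate as the dimension of the forward curve grows.

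The available theory does not address this question. Error bounds for ALP are stated in terms of the best approximation that the basis affords (de Farias and Van Roy 2003), or concern families of random basis functions that become dense (Soheili et al. 2026). Work on superhedging early exercise with European options focuses on calls and puts on one asset (Hobson and Norgilas 2025). Baskets of spread options are familiar in storage valuation, but as lower bounds (Lai et al. 2010).

Let $V(\kappa)$ be the option value after all volatilities are multiplied by $\kappa$. We look for guarantees of the form

$$V(1)\le \text{ALP bound}\le A\,V(\kappa),$$

where $A$ and $\kappa$ may depend on a bound on the log spot price variances but on nothing else. We obtain three results.

1. Spread options provide such a guarantee for all swing options with nonnegative, convex, and Lipschitz rewards, with a universal $\kappa$. For the rewards used by Nadarajah et al. (2012), one can take $\kappa=1$ when the variances are at most $1/\ln N$, where $N\ge3$ is the number of dates.
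2. Polynomials of any fixed degree combined with all calls and puts provide no such guarantee for swing options. Moreover, no fixed number of legs allows $\kappa=1$ in general.
3. For storage options with a withdrawal cost, no fixed number of legs provides such a guarantee. At least of order $\ln N/\ln\ln N$ legs are needed.

Thus, in the worst case, spread options succeed for swing and fail for storage, which reverses the way they have been used.

The first result comes from reading each link of a generic chaining argument as an option on two futures prices. With one exercise right, the majorizing measure theorem of Talagrand (1987) supplies the links. Several rights call for a new covering result, which also extends Talagrand's comparison theorem to sums of order statistics. The closest work is that of Liu (2025) and van Handel (2025), who extend this theorem to maxima with shifts and to convex functions. Applied to sums of order statistics, their results require control of linear combinations of many coordinates, whereas ours involves two coordinates at a time. Our subsampling step is modeled on the sample-and-augment method for rent-or-buy problems (Gupta et al. 2007). The storage result uses the polynomial method of Nisan and Szegedy (1994).

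We set up the model in §2 and the ALP bound in §3. We analyze swing options in §4 and storage options in §5. Section 6 concludes, and Appendix A contains the proofs.

## 2 Valuation MDP

We recall the Markov decision problem (MDP) of Nadarajah et al. (2012) in §2.1 and its two applications in §2.2.

### 2.1 Model

Stages $i=0,\dots,N-1$ correspond to dates $0=T_0<\dots<T_{N-1}$. The stage $i$ forward curve is $F_i=(F_{i,j})_{j\ge i}$ and the spot price is $S_i:=F_{i,i}$. Under the risk neutral measure,

$$F_{i,j}=F_{0,j}\exp\big(G_{i,j}-\tfrac12\operatorname{Var}G_{i,j}\big),\qquad G_{i,j}:=\sum_k\int_0^{T_i}\sigma_{j,k}(t)\,dW_k(t).$$

Here the $W_k$ are finitely many independent Brownian motions, and the loadings $\sigma_{j,k}$ are deterministic and square integrable. We write $s_j^2:=\operatorname{Var}G_{j,j}$ and $\bar v:=\max_j s_j^2$.

At stage $i$, in endogenous state $x$, the holder takes a feasible action $a$, collects $r_i(a,S_i)$, and moves to state $x-a$. The option value is the largest expected total reward over policies adapted to the Brownian motions. We set the discount factor to one. This loses nothing for swing options, whose rewards can absorb discounting.

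For $\kappa\ge1$, let $S_j^\kappa$ and $V(\kappa)$ be the spot price and the option value when all loadings are multiplied by $\kappa$. The contract and $F_0$ stay fixed.

### 2.2 Energy Applications

**Swing option.** The state $x\in\{0,\dots,n\}$ counts the remaining rights, and $x_0=n\ge1$. At most one right is exercised per stage. Exercising at stage $j$ pays $r_j(S_j)$, where $r_j:[0,\infty)\to[0,\infty)$ is convex and Lipschitz. Calls and puts with arbitrary strikes qualify. So does the reward $Q_j|S_j-K_j|$ of Nadarajah et al. (2012).

**Storage option.** We need only a simple case. The inventory is $x\in\{0,1\}$, and $x_0=0$. Injecting one unit costs $S_j$. Withdrawing it pays $S_j-\varsigma$, where $\varsigma>0$ is the withdrawal cost.

## 3 Bounding the Option Value

A *basis class* $\mathcal B$ specifies a linear space $\mathcal B_i$ of functions of $F_i$ for every stage. The ALP bound $U(\mathcal B)$ is the infimum of $\hat V_0(x_0,F_0)$ over functions $\hat V_i(x,\cdot)\in\mathcal B_i$, with $\hat V_N:=0$, such that

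$$\hat V_i(x,F_i)\ge r_i(a,S_i)+\mathbb E\big[\hat V_{i+1}(x-a,F_{i+1})\mid F_i\big]\tag{1}$$

for all stages, states, feasible actions, and positive curves $F_i$. Backward induction gives $U(\mathcal B)\ge V(1)$. We impose (1) on all curves because a sampled version need not yield an upper bound.

We consider three basis classes.

- $\mathcal S$ is spanned by constants and the spread option prices $\mathbb E[(\alpha F_{l,j}+\alpha'F_{l,k}-K)^+\mid F_i]$, where $i\le l\le j\le k$ and $\alpha,\alpha',K$ are real. It includes calls and puts.
- $\mathcal P_d$ is spanned by the polynomials of degree at most $d$ in $F_i$ and the prices of all calls and puts on single futures.
- $\mathcal L_m$ is spanned by all Borel functions of polynomial growth that depend on at most $m$ entries of $F_i$.

Spans consist of finite linear combinations. We have $\mathcal S\subset\mathcal L_2$, and $\mathcal P_d\subset\mathcal L_d$ for $d\ge1$.

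For a nonnegative vector $y$, let $\operatorname{top}_n(y)$ be the sum of its $n$ largest entries, or of all entries if there are fewer. Then

$$\operatorname{top}_n(y)=\int_0^\infty\min\big(n,\#\{j:y_j\ge\lambda\}\big)\,d\lambda.\tag{2}$$

We write $\bar\Phi$ for the standard normal tail function.

## 4 Swing Option Analysis

We state our guarantee in §4.1, describe the covering result behind it in §4.2, and establish its limits in §4.3.

### 4.1 Spread Options

**Theorem 4.1.** *There is a universal constant $\kappa_*$ such that, for every term structure model of §2.1 and every swing option of §2.2,*

$$U(\mathcal S)\le A(\bar v)\,V(\kappa_*),\qquad A(\bar v):=4510+\frac1{\bar\Phi(\kappa_*^2\sqrt{\bar v}/2)}.$$

Theorem 4.1 holds for all correlations, seasonal patterns, and strikes, and for any number of dates, rights, and factors. The proof constructs a static portfolio of spread options and cash that superhedges the swing option. The guarantee passes to the pathwise optimization bound and the weakly time-coupled bound, since neither exceeds the ALP bound for the same basis (Desai et al. 2012, Soheili et al. 2026). We have not optimized the constants, which are far too large for numerical use.

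Corollary 4.2 removes the volatility scaling when the variances are moderate.

**Corollary 4.2.** *There is a universal constant $A'$ such that $U(\mathcal S)\le A'\,V(1)$ whenever $r_j(S)=Q_j|S-K_j|$ with $Q_j\ge0$, $N\ge3$, and $\bar v\ln N\le1$.*

### 4.2 Covering by Links

Let $J$ be a finite set of dates, let $(t_j)_{j\in J}$ be vectors in a Euclidean space, and let $g$ be standard normal in that space. Add a last date $\infty$ with $t_\infty:=0$.

A *link* is a triple $e=(u,w,\theta)$ with dates $u<w\le\infty$ and a threshold $\theta>0$. It *starts* at $u$. A real vector $y$, with $y_\infty:=0$, *triggers* $e$ if $y_u-y_w\ge\theta$. The weight of $e$ is

$$\operatorname{wt}(e):=\exp\big(-\theta^2/(2|t_u-t_w|^2)\big),$$

taken to be zero if $t_u=t_w$. It bounds the probability that $(\langle g,t_j\rangle)_j$ triggers $e$.

**Proposition 4.3.** *There is a universal constant $\kappa_0\ge1$ with the following property. Let $Z:=\#\{j:\langle g,t_j\rangle\ge1\}$ and $q:=\mathbb E\min(n,Z)/n$, and suppose that $0<q\le e^{-4}$. Then there are a finite set $\mathcal E$ of links and, for each $j\in J$, at most one further link $e_j$ starting at $j$, such that:*

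*(i) every real vector $y$ with $y_j\ge\kappa_0$ triggers $e_j$ or a link of $\mathcal E$ that starts at or after $j$;*

*(ii) $\sum_{e\in\mathcal E}\operatorname{wt}(e)\le2q$ and $\sum_j\operatorname{wt}(e_j)\le32nq$.*

Each link becomes a digital option on two futures prices. A link in $\mathcal E$ may protect many dates, so the hedger holds it once for each remaining right. The link $e_j$ protects one date and is held once. The timing condition in (i) ensures that the protecting option has not yet expired, so its price is a function of the current curve, as ALP requires.

Proposition 4.3 also has a purely probabilistic consequence.

**Corollary 4.4.** *Let $(X_j)_{j\in J}$ be a centered Gaussian vector and $(Y_j)_{j\in J}$ any random vector, and set $X_\infty=Y_\infty=0$. Suppose that*

$$\mathbb P(Y_u-Y_w\ge\theta)\le\exp\big(-\theta^2/(2\operatorname{Var}(X_u-X_w))\big)$$

*for all $u,w\in J\cup\{\infty\}$ and $\theta>0$. Then $\mathbb E\operatorname{top}_n(Y^+)\le55\kappa_0\,\mathbb E\operatorname{top}_n(X^+)$ for every $n$.*

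The case $n=1$ is Talagrand's comparison theorem. The constant does not depend on $n$, even though the hypothesis concerns only pairs of coordinates.

### 4.3 Limits of the Guarantee

**Theorem 4.5.** *Consider swing options with one right, $F_{0,j}=1$, and $r_j(S)=|S-1|$.*

*(a) Fix $d$ and $\kappa\ge1$. For every sufficiently large $N$ there is a model with $\bar v\le2$ in which $U(\mathcal P_d)\ge e^{\sqrt{\ln N}/2}\,V(\kappa)$.*

*(b) For every $m\ge1$ there is $\kappa_m>1$ such that, for each $\kappa\in[1,\kappa_m]$, the ratio $U(\mathcal L_m)/V(\kappa)$ is unbounded over models with $\bar v=1$.*

Part (a) covers the union of the two classes that Nadarajah et al. (2012) use for swing options. Polynomials detect correlation but miss rare price moves, whereas calls and puts do the opposite, and combining them does not help. Part (b) shows that Theorem 4.1 needs its volatility scaling, even with more legs.

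## 5 Storage Option Analysis

Storage differs from swing in that a spent right can be bought back. Theorem 5.1 shows that this feature defeats every fixed number of legs.

**Theorem 5.1.** *There is a universal constant $C$ with the following property. For all $m\ge1$, $A\ge1$, and $\kappa\ge1$, there is a storage instance of §2.2 with*

$$\ln N\le Cm\kappa^2\ln(2Am\kappa)\qquad\text{and}\qquad U(\mathcal L_m)>A\,V(\kappa).$$

*Both $\bar v$ and $\varsigma$ can be taken arbitrarily small.*

Consider a guarantee that covers all instances with at most $N$ stages. If $A$ and $\kappa$ are fixed, it needs $m=\Omega(\ln N/\ln\ln N)$ legs. If $A$ and $m$ are fixed, it needs $\kappa=\Omega(\sqrt{\ln N/\ln\ln N})$. These conclusions hold however many basis functions are used.

In our instance, refilling the facility is almost never profitable. Its mere possibility caps the marginal value of inventory at roughly the purchase price. Yet this marginal value must rise whenever any one of many futures prices is high. A sum of functions with few legs cannot do both unless it is high on typical curves as well.

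## 6 Conclusions

With bounded log spot price variances, two legs suffice for a dimension-free ALP guarantee on swing options. Polynomials of fixed degree combined with calls and puts do not suffice, and no fixed number of legs suffices for storage. These findings support adding spread options to the bases used for swing valuation.

Our analysis has three limitations. Theorem 4.1 does not bound the number of spread options used. The negative results concern the ALP objective, not greedy policies or simulated dual bounds. Finally, we have no upper bound for storage that matches Theorem 5.1, and whether $O(\ln N)$ legs suffice there is open.

## A Proofs

Let $\gamma$ denote the standard Gaussian measure. We use the following known facts.

**(F1)** For a Borel set $B$ and a vector $z$, $\gamma(z+B)\ge\gamma(B)^2e^{-|z|^2}$. This follows from Cauchy–Schwarz applied to $\gamma(B)=\int_{z+B}e^{\langle x,z\rangle-|z|^2/2}\,d\gamma(x)$. In particular, $\bar\Phi(a)\ge e^{-a^2}/4$ for $a\ge0$.

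**(F2)** (Gaussian concentration; Ledoux 2001.) Let $M=\max_j\langle g,t_j\rangle$ with $|t_j|\le s$. For $\tau,\lambda>0$,

$$\mathbb P(M\ge\operatorname{med}M+\tau)\le\tfrac12e^{-\tau^2/(2s^2)},\qquad\mathbb Ee^{\lambda(M-\mathbb EM)}\le e^{\lambda^2s^2/2}.$$

**(F3)** (Majorizing measure theorem; Talagrand 2021, Theorem 2.10.1.) There is a universal $L\ge1$ with the following property. Suppose that $\mathbb E\max_{j\in J}\langle g,t_j\rangle\le W$, where $W>0$. Then $J$ has successively refining partitions $\mathcal A_0=\{J\},\mathcal A_1,\dots$ with $|\mathcal A_k|\le2^{2^k}$ and

$$\sum_{k\ge0}2^{k/2}\Delta_k(I_k(j))\le LW\qquad\text{for all }j.$$

Here $I_k(j)$ is the cell of $\mathcal A_k$ that contains $j$, and $\Delta_k(I)$ bounds the diameter of $\{t_j:j\in I\}$. Adding $2^{-k}W$ to $\Delta_k$ and enlarging $L$, we take $\Delta_k>0$.

### A.1 Proofs for §4.2

**Lemma A.1.** *Let $M:=\max(0,\max_j\langle g,t_j\rangle)$. If $\rho\ge2$ and $\mathbb P(M>1)\le2e^{-\rho^2}$, then $|t_j|\le2/\rho$ for all $j$ and $\mathbb EM\le2$. Without this hypothesis, $\mathbb P(M\ge5)\le e^4\,\mathbb P(M\ge1)^2$.*

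*Proof.* For $t_j\ne0$, (F1) gives $e^{-1/|t_j|^2}/4\le2e^{-\rho^2}$. Hence $1/|t_j|^2\ge\rho^2-\ln8\ge\rho^2/4$. The median of $M$ is at most 1, so (F2) gives $\mathbb EM\le2$ and $\mathbb P(M\ge5)\le e^{-2\rho^2}$.

For the last claim, let $p:=\mathbb P(M\ge1)$. If $0<p\le e^{-4}$, take $\rho^2=\ln(1/p)$ above. Otherwise $\mathbb P(M\ge5)\le p\le e^4p^2$. □

**Lemma A.2.** *Suppose that $|t_j|\le s$ and $\mathbb E\max(0,\max_j\langle g,t_j\rangle)\le W$, where $s,W>0$, and let $\rho\ge1$. There is a finite set of links of total weight at most $2e^{-\rho^2}$ such that every $y$ with $y_j\ge3(\rho s+LW)$ triggers one that starts at or after $j$.*

*Proof.* Apply (F3) to $J\cup\{\infty\}$. Let $k_0$ be the least integer with $2^{k_0}\ge\rho^2$, so that $2^{k_0}<2\rho^2$. Choose $k_1>k_0$ with $2^{2^{k_1}}>|J|$, and replace $\mathcal A_{k_1}$ with the partition into singletons. Represent each cell $I$ by its latest date, $\max I$. Take the following links, omitting those whose two dates coincide:

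- $(\max I,\ \infty,\ 2^{k_0/2+1}s)$ for $I\in\mathcal A_{k_0}$;
- $(\max I,\ \max I',\ 2^{k/2+1}\Delta_{k-1}(I'))$ for $k_0<k\le k_1$ and $I\in\mathcal A_k$ with parent $I'\in\mathcal A_{k-1}$.

Each link of level $k$ has weight at most $e^{-2^{k+1}}$. The total weight is thus at most

$$\sum_{k\ge k_0}2^{2^k}e^{-2^{k+1}}\le\sum_{k\ge k_0}e^{-2^k}\le2e^{-\rho^2}.$$

The chain $j=\max I_{k_1}(j)\le\dots\le\max I_{k_0}(j)\le\infty$ moves forward in time along these links. Its thresholds sum to at most $2\sqrt2(\rho s+LW)$, while the increments of $y$ along it sum to $y_j$. Hence one of its links is triggered. □

*Proof of Proposition 4.3.* Set $\kappa_0:=36+60L$ and $\rho:=\sqrt{\ln(1/q)}\ge2$.

*Step 1: Subsampling.* Put each date in a set $R$ independently with probability $1/n$, and define

$$\mathcal K:=\{x:\langle x,t_j\rangle\le1\ \ \forall j\in R\},\qquad H_j:=\{x:\langle x,t_j\rangle\ge2\}.$$

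Let $Z':=\#\{j:g\in H_j\}\le Z$. Averaging over $R$ gives

$$\mathbb E_R\,\gamma(\mathcal K^c)=\mathbb E\big[1-(1-1/n)^Z\big]\le q,\qquad\mathbb E_R\sum_j\gamma(2\mathcal K\cap H_j)=\mathbb E\big[Z'(1-1/n)^{Z'}\big]\le nq,$$

where the last step uses $ze^{-z/n}\le\min(z,n)$. We can therefore fix $R$ such that

$$\gamma(\mathcal K^c)+\frac1n\sum_j\gamma(2\mathcal K\cap H_j)\le2q.\tag{3}$$

Let $Q$ be the convex hull of $0$ and $\{t_j:j\in R\}$. By Lemma A.1, the points of $2Q$ have norm at most $4/\rho$, and $\mathbb E\max_{t\in2Q}\langle g,t\rangle\le4$.

*Step 2: Few points are far from $2Q$.* Let $t_j'$ be the point of $2Q$ nearest to $t_j$. Set $\delta_j:=|t_j-t_j'|$ and $\ell_j:=4/\delta_j^2\in(0,\infty]$.

If $\delta_j>0$, put $x:=(t_j-t_j')/\delta_j$ and $\mu:=\max_{t\in Q}\langle x,t\rangle\ge0$. The nearest point property gives $\langle x,t_j\rangle=2\mu+\delta_j$. Hence $z:=2x/(2\mu+\delta_j)$ satisfies

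$$z\in\mathcal K,\qquad\langle z,t_j\rangle=2,\qquad|z|^2\le\ell_j.$$

The set $B:=\mathcal K\cap\{\langle\cdot,t_j\rangle\ge0\}$ has measure at least $1/2-2q\ge1/4$, and $z+B\subset2\mathcal K\cap H_j$. By (F1) and (3),

$$\sum_je^{-\ell_j}\le32nq.\tag{4}$$

*Step 3: The links $e_j$.* Let $k_0$ be the least integer with $2^{k_0}\ge\rho^2$. Call $j$ *remote* if $\ell_j<2^{k_0}$. In that case $|t_j|\le4/\rho+2/\sqrt{\ell_j}\le8/\sqrt{\ell_j}$, and we set $e_j:=(j,\infty,\kappa_0)$.

Every other date receives a *hub* $h(j)\ge j$. If $\ell_j=\infty$, then $h(j):=j$. Otherwise $j$ has *class* $k\ge k_0$, defined by $2^k\le\ell_j<2^{k+1}$. Apply (F3) to the points $t_j'$ with $W=4$. Level $k$ has at most $2^{2^k}$ cells, each of diameter at most $4L2^{-k/2}$. Let $h(j)$ be the latest class $k$ date in the level $k$ cell of $j$. Then

$$|t_j-t_{h(j)}|\le4(L+1)2^{-k/2}\le6(L+1)/\sqrt{\ell_j}.$$

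If $h(j)\ne j$, set $e_j:=(j,h(j),\kappa_0/2)$.

Since $\kappa_0\ge17(L+1)$, we have $\operatorname{wt}(e_j)\le e^{-\ell_j}$ in both cases. Inequality (4) gives the second bound in (ii).

*Step 4: The set $\mathcal E$.* Every hub $h$ satisfies $|t_h|\le6/\rho$. There are at most $2^{2^k}$ hubs of class $k$, each with $\delta_h\le2\cdot2^{-k/2}$. For $\tau\ge4$ it follows that

$$\mathbb P\big(\max_h\langle g,t_h-t_h'\rangle>\tau\big)\le\sum_{k\ge0}2^{2^k}e^{-2^k\tau^2/8}\le2e^{-\tau^2/16}.$$

Integrating shows that the positive part of this maximum has mean at most 6. Thus Lemma A.2 applies to the hubs with $s=6/\rho$ and $W=10$. It yields a set $\mathcal E$ of total weight at most $2q$, and its threshold is $3(6+10L)=\kappa_0/2$.

Now let $y_j\ge\kappa_0$. If $j$ is remote, $y$ triggers $e_j$. Otherwise either $y$ triggers $e_j$, or $y_{h(j)}\ge\kappa_0/2$. In the latter case $y$ triggers a link of $\mathcal E$ that starts at or after $h(j)\ge j$. This proves (i). □

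*Proof of Corollary 4.4.* If $X=0$, then $Y^+=0$ almost surely, so assume otherwise. Fix $\lambda>0$ and write $X_j/\lambda=\langle g,t_j\rangle$. If $q\le e^{-4}$, part (i) of Proposition 4.3 bounds $\min(n,\#\{j:Y_j\ge\kappa_0\lambda\})$ by $n$ times the number of links of $\mathcal E$ triggered by $Y/\lambda$, plus the number of triggered links $e_j$. By (ii), its mean is at most $34nq$. If $q>e^{-4}$, its mean is at most $n\le55nq$. Integrate over $\lambda$ and use (2). □

### A.2 Proofs for §4.1

The next lemma is a one-sided form of the classical fact that options on linear combinations span all payoffs (see de Vries 2026 for a recent treatment).

**Lemma A.3.** *Let $\nu$ be a probability measure on $\mathbb R^2$, $B$ a closed set, and $\epsilon>0$. Some finite linear combination $\psi$ of $1$ and functions $(\alpha y_1+\alpha'y_2-K)^+$ satisfies $\psi\ge1_B$ and $\int\psi\,d\nu\le\nu(B)+\epsilon$.*

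*Proof.* A bounded continuous function of $\alpha y_1+\alpha'y_2$ has a bounded piecewise linear majorant, with finitely many pieces, whose integral is arbitrarily close to its own. Such a majorant has the required form. It therefore suffices to majorize $1_B$ by a finite sum of bounded continuous functions of this kind.

Choose a continuous $f$ with $1_B\le f\le1$ and $\int f\,d\nu\le\nu(B)+\epsilon$. Choose $c>1$ with $\nu(\|y\|_\infty>c-1)\le\epsilon$. Extend $f$ from $[-c,c]^2$ to a continuous doubly periodic function $\tilde f$ with values in $[0,1]$. Take a trigonometric polynomial $\tau$ with $\tilde f\le\tau\le\tilde f+\epsilon$, and let $\zeta(t):=\min(1,(|t|-c+1)^+)$. Then $\tau+\zeta(y_1)+\zeta(y_2)\ge1_B$, and its integral is at most $\nu(B)+5\epsilon$. Rescale $\epsilon$. □

For nonnegative functions $R_j$ of $S_j$, let $\mathcal U(R)$ be the bound $U(\mathcal S)$ for the swing option with $n$ rights and rewards $R_j$. The functional $\mathcal U$ is monotone, subadditive, and positively homogeneous. For constant rewards, $\mathcal U(R)\le\operatorname{top}_n(R)$. If $R_j\in\mathcal S_j$ for all $j$, then $\mathcal U(R)\le\sum_j\mathbb ER_j$, as the solution $\hat V_i=\sum_{j\ge i}\mathbb E[R_j\mid F_i]$ shows.

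For dates with $s_j>0$, let $\xi_j:=G_{j,j}/s_j$, viewed as a function of $S_j$. Lemmas A.4 and A.5 concern rewards that vanish on the other dates. They hold equally with $-\xi_j$ in place of $\xi_j$.

**Lemma A.4.** *For any $c_j\in(0,\infty]$,*

$$\mathcal U\big((1\{\xi_j\ge c_j\})_j\big)\le55\,\mathbb E\min\big(n,\#\{j:\kappa_0\xi_j\ge c_j\}\big).$$

*Proof.* Let $J$ consist of the dates with $s_j>0$ and $c_j<\infty$. We may assume that $J$ is nonempty. Define $X_{i,j}:=\kappa_0G_{i,j}/(s_jc_j)$, which is a function of $F_{i,j}$, and set $X_{i,\infty}:=0$. Write $X_{j,j}=\langle g,t_j\rangle$. If $q>e^{-4}$, then $\mathcal U\le n\le55nq$. Otherwise take the links of Proposition 4.3.

For a link $e=(u,w,\theta)$, the variable $X_{u,u}-X_{u,w}$ is a conditional expectation of $X_{u,u}-X_{w,w}$. It is therefore centered normal with variance at most $|t_u-t_w|^2$. The event $\{X_{u,u}-X_{u,w}\ge\theta\}$ corresponds to a relatively closed set of positive price pairs $(F_{u,u},F_{u,w})$, whose closure adds only a null set. Lemma A.3 gives a payoff $\psi_e\in\mathcal S_u$ with

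$$\psi_e\ge1\{X_{u,u}-X_{u,w}\ge\theta\},\qquad\mathbb E\psi_e\le\operatorname{wt}(e)+\epsilon.$$

Let $\chi_j:=\psi_{e_j}$ if $e_j$ exists, and $\chi_j:=0$ otherwise. Define

$$\Lambda_i:=2\sum_{e\in\mathcal E\text{ starting at or after }i}\mathbb E[\psi_e\mid F_i],\qquad\hat V_i(x,F_i):=x\Lambda_i+\sum_{j\ge i}\mathbb E[\chi_j\mid F_i].$$

Then $\hat V_i(x,\cdot)\in\mathcal S_i$, and $\Lambda_i\ge\mathbb E[\Lambda_{i+1}\mid F_i]\ge0$. Hence (1) holds provided that $\Lambda_j+\chi_j\ge1$ whenever $\xi_j\ge c_j$, that is, whenever $X_{j,j}\ge\kappa_0$.

Apply part (i) of Proposition 4.3 with $y_k=X_{j,k}$ for $k\ge j$. If $e_j$ is triggered, then $\chi_j\ge1$. Otherwise $X_{j,u}-X_{j,w}\ge\theta$ for some $e=(u,w,\theta)\in\mathcal E$ with $u\ge j$. The change in this difference between stages $j$ and $u$ is centered normal and independent of $F_j$. Thus $\mathbb E[\psi_e\mid F_j]\ge1/2$, and so $\Lambda_j\ge1$.

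As $\epsilon\to0$, part (ii) gives $\mathcal U\le4nq+32nq\le55nq$. □

The next lemma combines the threshold rule familiar from prophet inequalities with a random partition of the dates.

**Lemma A.5.** *Let $f_j\ge0$ be continuous, nondecreasing, and zero on $(-\infty,0]$. Let $V_f$ be the value of the swing option with $n$ rights and rewards $f_j(5\kappa_0\xi_j)$. Then $\mathbb E\operatorname{top}_n\big((f_j(\kappa_0\xi_j))_j\big)\le41V_f$.*

*Proof.* For $\lambda>0$, write $\{f_j\ge\lambda\}=[c_j,\infty)$ with $c_j\in(0,\infty]$. For a set $R$ of dates, let $w_R$ be the value of one right restricted to $R$, with rewards $f_j(5\kappa_0\xi_j)$. Exercising at the first reward that reaches $\lambda$ shows that

$$\mathbb P\big(\max_{j\in R}5\kappa_0\xi_j/c_j\ge1\big)\le w_R/\lambda.$$

By Lemma A.1, $\mathbb P(\max_{j\in R}f_j(\kappa_0\xi_j)\ge\lambda)\le\min(1,e^4w_R^2/\lambda^2)$. Integrating over $\lambda$ gives $\mathbb E\max_{j\in R}f_j(\kappa_0\xi_j)\le2e^2w_R$.

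Assign the dates independently and uniformly to $n$ groups. Devoting one right to each group shows that $\sum_Rw_R\le V_f$. Each of the $n$ largest entries of a vector is the only one of them in its group with probability at least $(1-1/n)^{n-1}\ge1/e$. Hence $\operatorname{top}_n$ is at most $e$ times the expected sum of the group maxima. Finally, $2e^3\le41$. □

*Proof of Theorem 4.1.* Set $\kappa_*:=10\kappa_0$ and $b:=\kappa_*^2\sqrt{\bar v}/2$. Write $S_j(z):=F_{0,j}e^{s_jz-s_j^2/2}$ and $\bar r_j:=\max_{|z|\le b}r_j(S_j(z))$. Define

$$f_j^\pm(z):=\big(r_j(S_j(\pm z))-\bar r_j\big)^+\quad\text{for }z\ge0,$$

and $f_j^\pm(z):=0$ for $z<0$. These functions are continuous and vanish for $z\le b$. They are nondecreasing because $r_j$ is convex.

If $s_j>0$, then

$$r_j(S_j)\le\bar r_j+f_j^+(\xi_j)+f_j^-(-\xi_j).$$

If $s_j=0$, then $r_j(S_j)$ is at most $\bar r_j$ plus a multiple of $|S_j-F_{0,j}|$, a payoff in $\mathcal S_j$ with price zero. By subadditivity, it suffices to bound $\mathcal U$ for the three terms in the display.

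*The constant term.* By convexity, $r_j(S_j(z))\ge\bar r_j$ on at least one of the half-lines $z\ge b$ and $z\le-b$. Also, $S_j^{\kappa_*}$ has the law of $S_j$ times an independent variable with mean one. Jensen's inequality then gives

$$\bar\Phi(b)\,\bar r_j\le\mathbb Er_j(S_j)\le\mathbb Er_j(S_j^{\kappa_*}).$$

Exercising on fixed dates shows that $\mathcal U(\bar r)\le\operatorname{top}_n(\bar r)\le V(\kappa_*)/\bar\Phi(b)$.

*The tail terms.* Consider $f_j=f_j^+$. For $\epsilon>0$, an integer $H$, and a constant $c$ with $r_j(S)\le c(1+S)$,

$$f_j(\xi_j)\le\epsilon+\epsilon\sum_{l=1}^H1\{f_j(\xi_j)\ge l\epsilon\}+\big(c(1+S_j)-H\epsilon\big)^+.$$

The last term is a call payoff whose price vanishes as $H\to\infty$. Apply Lemma A.4 to each indicator and sum using (2). Letting $H\to\infty$ and then $\epsilon\to0$, and applying Lemma A.5, we obtain

$$\mathcal U\big((f_j(\xi_j))_j\big)\le55\,\mathbb E\operatorname{top}_n\big((f_j(\kappa_0\xi_j))_j\big)\le2255\,V_f.$$

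It remains to show that $V_f\le V(\kappa_*)$. Put $z:=5\kappa_0\xi_j=\kappa_*\xi_j/2$ and suppose that $f_j^+(z)>0$. Then $z>b$, so

$$\ln(S_j^{\kappa_*}/F_{0,j})=2s_jz-\kappa_*^2s_j^2/2\ge s_jz,$$

and hence $S_j^{\kappa_*}\ge S_j(z)$. The convex function $r_j$ is nondecreasing to the right of $S_j(z)$. Therefore $f_j^+(z)\le r_j(S_j^{\kappa_*})$.

For $f_j^-$, put $z:=-\kappa_*\xi_j/2$. If $f_j^-(z)>0$, then $z>0$ and $S_j^{\kappa_*}\le S_j(-z)$, and $r_j$ is nonincreasing to the left of $S_j(-z)$. The same bounds follow. Adding the three contributions proves the theorem. □

*Proof of Corollary 4.2.* Since $\bar v\le1$, it suffices to show that $V(\kappa_*)\le CV(1)$. Here and below $C$ denotes universal constants. Let $\mu_j:=\mathbb Er_j(S_j)$, and note that $\operatorname{top}_n(\mu)\le V(1)$.

Jensen's inequality gives $Q_j|F_{0,j}-K_j|\le\mu_j$. Hence

$$Q_j|S_j-F_{0,j}|\le r_j(S_j)+\mu_j,\qquad Q_jF_{0,j}s_j\le CQ_j\,\mathbb E|S_j-F_{0,j}|\le C\mu_j.$$

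On the event $|\xi_j|\le2\sqrt{\ln N}$ we have $s_j|\xi_j|\le2$. The exponents that define $S_j$ and $S_j^{\kappa_*}$ are then bounded, so

$$|S_j^{\kappa_*}-S_j|\le C\big(|S_j-F_{0,j}|+F_{0,j}s_j\big).$$

The complementary event has probability at most $N^{-2}$. By Cauchy–Schwarz, it contributes at most $CF_{0,j}s_j/N$ to $\mathbb E|S_j^{\kappa_*}-S_j|$. Thus

$$r_j(S_j^{\kappa_*})\le C\big(r_j(S_j)+\mu_j\big)+\zeta_j,$$

where $\zeta_j\ge0$ and $\mathbb E\zeta_j\le C\mu_j/N$. Sum over the exercise dates of any policy and take expectations. □

### A.3 Proof for §4.3

*Proof of Theorem 4.5.* We place all volatility in the first period, so that $F_{i,j}=S_j$ for $i\ge1$, and write $G_j:=G_{j,j}$. The constraints (1) imply

$$\hat V_1(1,F_1)\ge\max_{j\ge1}|S_j-1|,\qquad\hat V_0(1,F_0)\ge\mathbb E\hat V_1(1,F_1).$$

Suppose that another law for $F_1$, with expectation $\mathbb E'$, gives every function in $\mathcal B_1$ its true mean. Then

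$$U(\mathcal B)\ge\mathbb E'\max_{j\ge1}|S_j-1|,\qquad\text{whereas}\qquad V(\kappa)\le1+\mathbb E\max_{j\ge1}S_j^\kappa.\tag{5}$$

*Part (a).* Let $G_j=z+\eta g_j$ for $j\ge1$, with $z$ and the $g_j$ independent standard normal and $\eta:=1/(4\kappa)$. For $p=\sqrt{32\ln N}$,

$$\mathbb E\max_jS_j^\kappa\le\mathbb E\max_je^{g_j/4}\le\big(N\,\mathbb Ee^{pg_1/4}\big)^{1/p}=e^{\sqrt{(\ln N)/8}}.$$

Let $h:=\lceil\sqrt{\ln N}\rceil$ and $\beta_h:=1_{[h,h+1]}$. For $0\le k<h$, choose a function $\beta_k$ supported on $[k,k+1]$ such that

$$\int e^{lx}\beta_k(x)\,dx=\int e^{lx}\beta_h(x)\,dx\quad(0\le l\le d),\qquad|\beta_k|\le C_de^{dh}.$$

Such functions are obtained by translating a bounded basis on $[0,1]$ that is dual to $1,e^x,\dots,e^{dx}$. Set $\tau_{-1}:=\beta_h-\beta_0$, and $\tau_k:=\beta_k-\beta_{k+1}$ for $0\le k<h$. These functions sum to zero.

Define the new law as follows. The variable $z$ remains standard normal, and the $G_j$ remain conditionally independent given $z$. When $z\in[k,k+1)$ with $-1\le k<h$, add $\tau_k/(N\gamma_k)$ to the conditional density of each $G_j$, where $\gamma_k:=\gamma([k,k+1))$.

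The negative part of this perturbation is supported within distance 2 of $z$. There the original density is bounded below by a constant that depends only on $\eta$. The perturbation has size $O(e^{dh+h^2/2}/N)$, which tends to zero. So the new densities are valid for large $N$.

The conditional moments of each $S_j$ up to order $d$ are unchanged, and hence so are the means of all polynomials of degree at most $d$. Since $\sum_k\tau_k=0$, the marginal law of each $S_j$ is also unchanged. Thus (5) applies to $\mathcal P_d$.

Given $z\in[-1,0)$, each $G_j$ exceeds $h$ with probability at least $1/N$. So $\max_jG_j\ge h$ with probability at least a universal constant $c>0$, and $U(\mathcal P_d)\ge c(e^{h-1}-1)$. Since $1-1/\sqrt8>1/2$, the claim follows.

*Part (b).* Let $g_1,\dots,g_{m+1}$ be independent standard normal, and let $\mu:=\mathbb E\max_ag_a>0$. Multiply their joint density by $1\pm\prod_a\operatorname{sign}(g_a)$. This leaves the law of any $m$ coordinates unchanged.

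Since $\mathbb E[\operatorname{sign}(g_1)1\{g_1\le t\}]=-\bar\Phi(|t|)$, we have

$$\mathbb E\Big[\max_ag_a\prod_a\operatorname{sign}(g_a)\Big]=-\int_{\mathbb R}\big(-\bar\Phi(|t|)\big)^{m+1}dt\ne0.$$

Choose the sign so that the new expected maximum $\mu'$ exceeds $\mu$. Fix $\kappa_m\in(1,\mu'/\mu)$.

Index the dates after stage 0 by $(a_1,\dots,a_k)\in\{1,\dots,m+1\}^k$, and let

$$G_{(a_1,\dots,a_k)}:=k^{-1/2}\sum_{l=1}^kg_{l,a_l},$$

where the $g_{l,a}$ are independent standard normal. Under the new law, the rows $(g_{l,a})_a$ are independent copies of the modified vector. Any $m$ dates involve at most $m$ entries of each row, so (5) applies to $\mathcal L_m$. Jensen's inequality and (F2) give

$$U(\mathcal L_m)\ge e^{\sqrt k\,\mu'-1/2}-1,\qquad V(\kappa)\le1+e^{\kappa\sqrt k\,\mu}.$$

Let $k\to\infty$. □

### A.4 Proof for §5

*Proof of Theorem 5.1.*

*The instance.* Define

$$M:=\lceil360\kappa m^{5/2}\rceil,\qquad b:=\kappa\sqrt{2\ln(4AM\kappa)},\qquad D:=9\kappa\sqrt m\,b,$$

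$$R:=\big\lceil2b\,(4Me^{7b^2})^m\big\rceil,\qquad N:=MR+2.$$

Then $b\ge2$ and $4M\le e^{b^2/2}$. It follows that $N\le4Mb\,e^{7.5mb^2}\le e^{8.5mb^2}$, which gives the stated bound on $\ln N$.

Let $\epsilon>0$ be small, and let $g_1,\dots,g_M$ be independent standard normal variables revealed in the first period. Set $Z_a:=(e^{\epsilon g_a-\epsilon^2/2}-1)/\epsilon$. The spot prices at stages $1,\dots,MR$ run $R$ times through the cycle $1+\epsilon Z_1,\dots,1+\epsilon Z_M$. The first and last spot prices are deterministic:

$$S_0=\beta:=1+\epsilon(b-D)>0,\qquad S_{N-1}=1+\epsilon b.$$

The withdrawal cost is $\varsigma=\epsilon D$. Note that $\bar v=\epsilon^2$.

Measure rewards in units of $\epsilon$, net of a book value $\beta$ per unit of inventory. At a stage of the cycle with price $1+\epsilon Z_a$, withdrawing then pays $Z_a-b$ and injecting pays $b-D-Z_a$. Injecting at stage 0 and withdrawing at stage $N-1$ both pay zero. Injecting at stage $N-1$, or ending with inventory, loses money.

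*Upper bound on $V(\kappa)$.* Let $Z_a^\kappa$ be the analogue of $Z_a$ in the scaled model. The first withdrawal during the cycles earns at most $\sum_a(Z_a^\kappa-b)^+$. Each later one is preceded by its own injection during the cycles. Moreover, for real $z$,

$$z-b\le(D/2-b)+(|z|-D/2)^+,\qquad b-D-z\le-(D/2-b)+(|z|-D/2)^+.$$

Since $D/2\ge b$, summing gives

$$V(\kappa)/\epsilon\le M\,\mathbb E(Z_1^\kappa-b)^++N\,\mathbb E(|Z_1^\kappa|-D/2)^+.$$

As $\epsilon\to0$, $Z_1^\kappa\to\kappa g_1$ in $L^1$. Also, $\mathbb E(\kappa g_1-c)^+\le0.4\kappa e^{-c^2/(2\kappa^2)}$ for $c\ge0$. Hence, for small $\epsilon$,

$$V(\kappa)/\epsilon\le M\kappa e^{-b^2/(2\kappa^2)}+N\kappa e^{-D^2/(8\kappa^2)}\le\frac1{4A}+\kappa e^{-1.6mb^2}\le\frac1{2A}.\tag{6}$$

*Lower bound on $U(\mathcal L_m)$.* Take any feasible solution of (1) in $\mathcal L_m$. Put $\Theta:=\hat V_0(0,F_0)/\epsilon$ and $Y_i(x):=(\hat V_i(x,F_i)-\beta x)/\epsilon$. Suppose, for a contradiction, that $\Theta<b/2$.

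For $i\ge1$, each $Y_i(x)$ is a sum of functions of at most $m$ of the $g_a$. The constraints give, for $x\in\{0,1\}$,

$$Y_1(x)\ge\dots\ge Y_{N-1}(x)\ge0,\qquad\mathbb EY_1(x)\le\Theta.$$

For a cycle that starts at stage $i$, define

$$E:=\sum_x\big(Y_i(x)-Y_{i+M}(x)\big)\ge0,\qquad f:=Y_{i+M}(1)-Y_{i+M}(0).$$

By telescoping, we can choose a cycle with $\mathbb EE\le2\Theta/R\le b/R$. We also have $\mathbb Ef\le\Theta$. Withdrawing at the best stage of this cycle, and injecting at its first stage, are both feasible. The corresponding constraints yield

$$\max_aZ_a-b-E\le f\le D-b+Z_1+E.\tag{7}$$

Let $\omega_a:=1\{Z_a\in[3b,3b+1]\}$ and $p:=\mathbb P(\omega_a=1)$. For small $\epsilon$, we have $e^{-7b^2}\le p\le e^{-4b^2}$. In particular, $Mp\le1/2$ and $\mathbb E[Z_a\mid\omega_a=0]\in[-1,0]$. By independence, $\bar E(\omega):=\mathbb E[E\mid\omega]$ and $\bar f(\omega):=\mathbb E[f\mid\omega]$ are multilinear polynomials in $\omega$ of degree at most $m$.

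Every pattern $\omega$ with at most $m$ ones has probability at least $p^m/2$. On these patterns, $0\le\bar E\le2p^{-m}b/R$. By Möbius inversion, each coefficient of $\bar E$ is at most $2^m$ times this bound in absolute value. There are at most $(2M)^m$ coefficients, so for every $\omega$,

$$\bar E(\omega)\le2b\,(4M/p)^m/R\le1.$$

Conditioning (7) on $\omega$ now gives

$$|\bar f|\le2D,\qquad\bar f(0)\ge-b-2,\qquad\bar f(\omega)\ge2b-1\ \text{ for }\omega\ne0.$$

Let $\Psi(s)$ be the mean of $\bar f$ when the $\omega_a$ are independent Bernoulli variables with parameter $s$. This is a polynomial of degree at most $m$, with $|\Psi|\le2D$ on $[0,1]$ and $\Psi(p)=\mathbb Ef\le\Theta$. At $s=3/M$, the pattern $0$ has probability at most $e^{-3}<1/20$. Using $b\ge2$, we get $\Psi(3/M)\ge1.3b$.

Markov's inequality for polynomials states that $\max_{[0,1]}|\Psi'|\le2m^2\max_{[0,1]}|\Psi|$ (see Nisan and Szegedy 1994). Since $0\le p\le3/M$,

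$$\Theta\ge\Psi(p)\ge1.3b-12m^2D/M\ge b,$$

a contradiction. Hence $U(\mathcal L_m)\ge\epsilon b/2\ge\epsilon$. By (6), this exceeds $A\,V(\kappa)$. □
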